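# A Short Proof of the Performance Bound for Partially Observable Teams with Delayed Information Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ren, Parisini and Malikopoulos recently stated a finite-sample bound for decentralized learning in low-rank observable teams with delayed information sharing. We prove that bound in a few lines, without any auxiliary result. With the prescribed memory length, its delay term is at least a constant multiple of the horizon. The bound therefore holds with probability one, after any number of episodes, and for every policy, so it does not certify learning. Two examples show that the argument loses nothing: the theorem is false for every smaller constant in the memory length, and the algorithm can forfeit almost all of the attainable reward. As a complement, we give a short proof of an informative bound for a different decentralized algorithm.

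## I. Introduction

In a team with delayed information sharing, each member sees its own data at once and the data of the others $n$ steps later. This structure goes back to Witsenhausen [5]. For known models it has been studied through common information [6], member-side dynamic programs [4] and best responses [7].

For unknown models, Ren, Parisini and Malikopoulos [1] proposed a decentralized form of the representation learning method of Guo et al. [2]. Their main result [1, Theorem 2] bounds the loss against the optimal centralized policy by $\epsilon+O(D)$, where

$$
D=n\sqrt{\frac{|\mathcal A|^L}{d(H-n)}+d}. \tag{1}
$$

Here $\mathcal A$ is the joint action set, $H$ the horizon, $d$ the rank of the dynamics and $L$ the memory length. Their argument, the only earlier one we know, combines finite-memory estimates from [2], likelihood and potential estimates from [3], and a global–local equivalence [1, Theorem 1] based on [4].

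A separate line of work uses optimistic maximum likelihood. The method was introduced for partially observable problems by Liu et al. [8], extended to low-rank models in [9], sharpened in [10], and applied to games in [11]. Learning under general information structures is treated in [12], [13].

This paper makes three contributions.

- We prove [1, Theorem 2] by comparing $D$ with $H$ (Theorem 1). The proof uses no other result in this paper or elsewhere.
- We show that the constant required in $L$ is optimal, and that a loss of order $H$ does occur (Propositions 1 and 2). The first example also refutes the equivalence used in the earlier argument.
- We bound the loss of an optimistic algorithm by $\epsilon+n$, relative to the best decentralized policy (Theorem 2). This part adapts [8]–[11], and we claim no new rate.

Section II gives the setting and Section III the algorithms. Section IV contains the proof of the main theorem, Section V the examples, and Section VI the conclusions. Theorem 2 is proved in the Appendix.

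## II. Preliminaries

### A. Notation

We write $[H]=\{1,\dots,H\}$, $\log$ for the binary logarithm and $\ln$ for the natural one. Distributions are column vectors, and kernels are column-stochastic matrices. The standard basis vectors are $\mathbf e_j$.

### B. Problem Formulation

A team of $N$ members acts for $H$ stages on a system with finite state, action and observation sets. The initial state has a known law $d_0$. At stage $h$, a joint observation $o_h\sim O(\cdot\mid s_h)$ is drawn and the team earns $r_h(o_h)$. It then takes a joint action $a_h\in\mathcal A$, and $s_{h+1}\sim P(\cdot\mid s_h,a_h)$.

We take $r_h\in[0,1]$. The range is left implicit in [1], and this is the one used in [2], from which [1] takes its estimates. Any other fixed range changes only the constant in Theorem 1. A policy $\pi$ thus has value

$$
V^\pi=\mathbb E^\pi\sum_{h=1}^H r_h(o_h)\in[0,H].
$$

A centralized policy may use the whole joint history, and $V^\star$ denotes the best centralized value. In a decentralized policy, each member uses its own history together with the joint observations and actions up to stage $h-n$. The delay satisfies $1\le n<H$, since an action cannot be shared before it is chosen and (1) requires $n<H$.

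### C. Low-Rank Observable Models

The hypotheses of [1] are as follows.

**Assumption 1.** The transition kernel factors as $P(s'\mid s,a)=\omega^*(s')^\top\psi^*(s,a)$, with features in $\mathbb R^d$. The pair $\theta^*=(\omega^*,\psi^*)$ belongs to a known finite class $\mathcal F$ of transition models.

**Assumption 2.** The members' observations are independent given the state. The known joint kernel $O$ satisfies

$$
\|Ob-Ob'\|_1\ge\gamma\|b-b'\|_1 \tag{2}
$$

for some $\gamma\in(0,1]$ and all distributions $b,b'$. Each member's kernel satisfies (2) with its own positive constant.

## III. Algorithm Design

### A. The Algorithm of Ren, Parisini and Malikopoulos

**Algorithm 1** ([1, Algorithms 1 and 2]). Start from an arbitrary policy $\pi_0$. For $k=1,\dots,K$:

1. For each $h$, run two episodes. They follow $\pi_{k-1}$ until stage $h-L$ and stage $h-2L$, respectively, and act uniformly afterwards. Record each episode up to $o_{h+1}$.
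2. Fit $(\hat\omega,\hat\psi)\in\mathcal F$ by maximum likelihood on the records with $h\le H-n$.
3. Let $\hat\phi_h(z,a)$ be the mean of $\hat\psi(s,a)$ under the belief computed from the window $z$ of the last $L$ stages. Set
$$b_h=\min\{\alpha_k(\hat\phi_h^\top\Sigma^{-1}\hat\phi_h)^{1/2},\,1\},$$
where $\Sigma$ is $\lambda_kI$ plus the sum of $\hat\phi\hat\phi^\top$ over the recorded samples. Stages after $H-n$ reuse $b_{H-n}$.
4. Each member runs value iteration in the fitted model, with reward $r+b$ and its own information. This gives a decentralized policy $\pi_k$.

Let $\bar\pi$ be the uniform mixture of $\pi_1,\dots,\pi_K$. Given $\epsilon,\delta\in(0,1)$, the parameters prescribed in [1] are

$$
\epsilon_1=\frac{c_1\,\epsilon}{H^2d^{1/2}\gamma^{-4}\log(1/\epsilon)\,\log^{1/2}(dH|\mathcal F|/\delta)},
\qquad
L=\big\lceil c\,\gamma^{-4}\log(d/\epsilon_1)\big\rceil, \tag{3}
$$

and, with $\iota_k=\log(|\mathcal F|k(H-n)/\delta)$,

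$$
\lambda_k=\Theta(d\iota_k),\qquad
\alpha_k=\tilde\Theta\Big(\sqrt{|\mathcal A|^L\iota_k/(H-n)+\lambda_kd}\Big). \tag{4}
$$

We have written $c_1,c>0$ for the absolute constants that [1] leaves inside $\Theta(\cdot)$. As usual, the logarithms in (3) are taken to be at least $1$. Otherwise $L$ would become negative as $\epsilon\to1$.

The number of episodes allowed in [1] is

$$
HK=O\Big(\frac{H^5X}{\epsilon^2}\log^2(ZH^4X)+\frac{HL^2Y}{\epsilon^2}\log(ZL^2Y)\Big), \tag{5}
$$

where

$$
X=\frac{|\mathcal A|^{2L}d^2}{H-n}+|\mathcal A|^Ld^4,\qquad
Y=\frac{|\mathcal A|^L}{H-n}+d^2,\qquad
Z=\frac{d(H-n)|\mathcal F|}{\delta\epsilon^2}.
$$

### B. An Optimistic Alternative

This subsection is needed only for Theorem 2. Suppose that the first $m$ stages of each finished episode are known to all members. The protocol of [1] provides $m=H-n$, and waiting $n$ steps between episodes provides $m=H$.

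Let $U_\theta^\pi$ be the expected reward of the first $m$ stages in model $\theta$. Write $\tau_h=(o_1,a_1,\dots,o_{h-1},a_{h-1})$, and let $p_\theta(\tau_h)$ be the law of $s_h$ given $\tau_h$ in model $\theta$. This law does not depend on the policy. We set it to $d_0$ if $\tau_h$ is impossible under $\theta$.

Let $P_\theta^a$ be the transition matrix of action $a$, and let $G_o=\operatorname{diag}O(o\mid\cdot)$. Define the kernel $Q_\theta$ and the distribution $q_\theta$ by

$$
(Q_\theta p)(o,a,o')=\frac1{|\mathcal A|}\,(OP_\theta^aG_o\,p)(o'),
\qquad q_\theta(\cdot\mid\tau)=Q_\theta\,p_\theta(\tau). \tag{6}
$$

Thus $q_\theta(\cdot\mid\tau_h)$ is the law of $y=(o_h,a_h,o_{h+1})$ when $a_h$ is uniform.

**Algorithm 2** (after [8]). Fix a nonempty set $\Pi$ of deterministic policies, and put $\beta=\ln(2|\mathcal F|/\delta)$. For $k=1,\dots,K$:

1. Let $\mathcal L_k(\theta)=\sum\ln q_\theta(y\mid\tau)$, summed over the earlier records, and let
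$$\mathcal F_k=\{\theta\in\mathcal F:\mathcal L_k(\theta)\ge\max_{\theta'}\mathcal L_k(\theta')-2\beta\}.$$
2. Choose $(\theta_k,\pi_k)$ to maximize $U_\theta^\pi$ over $\mathcal F_k\times\Pi$, breaking ties by a fixed order.
3. For each $h<m$, run an episode that follows $\pi_k$ before stage $h$ and acts uniformly at stage $h$. Record its history $\tau_{k,h}$ and the triple $y$ that follows.

All members hold the same records, so they compute the same $(\theta_k,\pi_k)$. If $\Pi$ consists of decentralized policies, each member can execute its own component without a coordinator. Step 2 is an exhaustive search, and we make no claim of computational efficiency.

## IV. Convergence Analysis

### A. Technical Lemma

Theorem 1 needs no lemma. For Theorem 2 we use the following form of the elliptical potential argument [10], [14].

**Lemma 1.** *Let $x_1,\dots,x_K$ span a space of dimension at most $d$. Let $w_1,\dots,w_K$ be linear functionals such that $|w_k(x_j)|\le2$ for all $j,k$, and $\sum_{j<k}w_k(x_j)^2\le B$ for all $k$. Then*

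$$
\sum_{k=1}^Kw_k(x_k)^2\le(B+8)\,d\ln(K+1).
$$

*Proof.* Work in the span of the $x_j$, where $M_0=\frac1K\sum_jx_jx_j^\top$ is positive definite. Put $M_k=M_{k-1}+x_kx_k^\top$. Then $w_k^\top M_kw_k\le4+B+4$. The Cauchy–Schwarz inequality gives

$$
\frac{w_k(x_k)^2}{B+8}\le x_k^\top M_k^{-1}x_k
=1-\frac{\det M_{k-1}}{\det M_k}\le\ln\frac{\det M_k}{\det M_{k-1}}.
$$

Sum over $k$ and use $M_K=(K+1)M_0$. ∎

### B. Main Results

**Theorem 1.** *Let $1\le n<H$, and choose $\epsilon_1$ and $L$ by (3) with $c\ge3/2$. For every $K\ge1$, the output of Algorithm 1 satisfies, with probability one,*

$$
V^\star-V^{\bar\pi}\le c_1^{3/4}\,n\sqrt{\frac{|\mathcal A|^L}{d(H-n)}+d}.
$$

*In particular, $V^\star-V^{\bar\pi}\le\epsilon+O(D)$ with probability at least $1-\delta$ after the number of episodes in (5). This is the assertion of [1, Theorem 2].*

*Proof.* If $|\mathcal A|=1$, the left side is zero, so let $|\mathcal A|\ge2$. By (3), we have $\epsilon_1\le c_1/H^2$ and $L\ge\frac32\log(d/\epsilon_1)$. Hence

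$$
|\mathcal A|^L\ge(d/\epsilon_1)^{3/2}\ge c_1^{-3/2}\,dH^3 .
$$

Since all values lie in $[0,H]$ and $n\ge1$,

$$
V^\star-V^{\bar\pi}\le H\le c_1^{3/4}\sqrt{\frac{|\mathcal A|^L}{dH}}\le c_1^{3/4}D. \qquad\blacksquare
$$

**Remark 1.** The condition $c\ge3/2$ does not weaken the theorem. By Proposition 1, its conclusion is false for each $c<3/2$. The proof therefore covers every absolute constant for which the theorem is true.

**Remark 2.** The proof applies to any policy in place of $\bar\pi$, so the bound is no evidence that Algorithm 1 learns. A finer analysis cannot change this. By Proposition 2, the loss of Algorithm 1 can be $(1-o(1))H$, even against the best decentralized policy.

An informative bound under the same assumptions thus requires changing both the benchmark and the algorithm.

**Theorem 2.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, the uniform mixture $\bar\pi$ of the policies of Algorithm 2 satisfies*

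$$
\max_{\pi\in\Pi}V^\pi-V^{\bar\pi}\le H-m+\frac{6H^2|\mathcal A|}{\gamma^2}\sqrt{\frac{d\beta\ln(K+1)}{K}}.
$$

*Proof.* See the Appendix. ∎

**Remark 3.** Let $\Pi$ be the set of deterministic decentralized policies. Randomized decentralized policies are mixtures of these, so the benchmark is the decentralized optimum. With $m=H-n$, the loss is at most $\epsilon+n\le\epsilon+D$ after

$$
\tilde O\big(H^5|\mathcal A|^2d\beta\,\gamma^{-4}\epsilon^{-2}\big)
$$

episodes. With $m=H$, it is at most $\epsilon$. If observations are shared immediately, we may take $m=H$ and let $\Pi$ contain all deterministic policies. The loss against $V^\star$ is then at most $\epsilon$.

## V. Examples

### A. A Guessing Game

**Proposition 1.** *For every $H\ge2$, there is an instance satisfying Assumptions 1 and 2, with $N=d=|\mathcal A|=2$ and $\gamma=|\mathcal F|=1$, in which every decentralized policy satisfies*

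$$
V^\star-V^\pi\ge(H-1)/4.
$$

*Consequently, the bound $\epsilon+O(D)$ fails if $c<3/2$ in (3).*

*Proof.* The state is $(x,v)\in\{0,1\}^2$. Initially, $x$ is a fair bit and $v=0$. Member 1 chooses $a\in\{0,1\}$, and member 2 has a single action. The next state consists of a fresh fair bit $x'$ and $v'=\mathbf 1\{a=x\}$. This kernel has rank two, with

$$
\psi^*((x,v),a)=\mathbf e_{\mathbf 1\{a=x\}},\qquad \omega^*(x',v')=\tfrac12\mathbf e_{v'}.
$$

Member 2 observes the state. Independently at each stage, member 1 observes the state with probability $1/2$ and a blank otherwise. Their observability constants are $1$ and $1/2$, and the joint constant is $1$. The reward is $v$, read from the observation of member 2.

A centralized policy plays $a_h=x_h$, so $V^\star=H-1$. When member 1 sees a blank, $x_h$ is independent of everything it knows, because $n\ge1$. Each decentralized guess is therefore correct with probability at most $3/4$. This proves the first claim, also for mixtures of decentralized policies.

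Now fix $n=1$ and $\epsilon=\delta=1/2$, and let $H\to\infty$. By (3), $|\mathcal A|^L=H^{2c+o(1)}$. Hence $D\le H^{c-1/2+o(1)}+\sqrt2$, which is $o(H)$ when $c<3/2$. ∎

**Remark 4.** The equivalence [1, Theorem 1] asserts that the members' policies are optimal for $r+b$ in the fitted model under global information. The example above refutes it. Take $k=n=1$ and $c\ge3/2$.

The fitted finite-memory model is exact, because $|\mathcal F|=1$ and the joint observation reveals the state. The features are unit vectors and there are at most $2H$ records, so $\Sigma\preceq O(H)I$. By (4), $\alpha_1^2=\tilde\Omega(H^2)$. For large $H$, the bonus is therefore identically $1$. The equivalence would then give a decentralized policy of value $V^\star$, contrary to Proposition 1.

### B. A Combination Lock

The next example is a variant of the standard combination lock. It has a single member, so the centralized and decentralized optima coincide. Algorithm 1 leaves open both the initial policy and the choice among maximizers of the likelihood.

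**Proposition 2.** *Fix $\epsilon,\delta,c,c_1$ and $n\ge0$. For all large $H$, there are a fully observed instance with $N=1$ and $|\mathcal A|=|\mathcal F|=2$, an initial policy, and a tie-breaking rule such that Algorithm 1 gives, for every $K$,*

$$
V^\star-V^{\bar\pi}=H-2\lceil\log^2H\rceil+1 .
$$

*Proof.* Put $\ell=\lceil\log^2H\rceil$. The states are $1,\dots,\ell$ and two absorbing states $u,g$. The system starts in state $1$. In a state $j<\ell$, action $1$ leads to $j+1$ and action $0$ leads to $u$. From state $\ell$, both actions lead to $g$ in the true model and to $u$ in the false model.

In both models, $\omega(s')=\mathbf e_{s'}$ and $\psi(s,a)$ is the basis vector of the successor state, so $d=\ell+2$. The reward is $1$ in $g$, is $1$ in $u$ at stages $h\le\ell$, and is $0$ otherwise. Opening the lock earns $H-\ell$, which is optimal for large $H$. Playing $a_1=0$ earns $\ell-1$.

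By (3), $L=O(\log H)$, so $2L+2\le\ell<H$ for large $H$. Let $\pi_0$ always play $0$, and break likelihood ties toward the false model. We show by induction that every $\pi_k$ plays $a_1=0$.

Suppose that all earlier policies do so. A record with $h\ge2L+2$ takes its first action from such a policy and then stays in $u$. A record with $h\le2L+1$ ends by stage $\ell$. Thus no record contains a transition out of state $\ell$. The likelihoods tie, and the false model is chosen.

The belief is the point mass at the observed state. The bonus at stage $h$ is therefore a number $b_h(s_{h+1})\in(0,1]$ determined by the successor state. Pair it with $r_{h+1}$. For $h<\ell$, the pair contributes $1+b_h(u)>1$ if $s_{h+1}=u$, and at most $1$ otherwise. For $h\ge\ell$, every path of the false model has $s_{h+1}=u$. Value iteration therefore selects $a_1=0$, which completes the induction. ∎

Since $D=0$ when $n=0$, this also shows that the formal extension of [1, Theorem 2] to zero delay is false.

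## VI. Concluding Remarks

The finite-sample theorem of [1] follows from its parameter choices alone, and $3/2$ is the exact threshold for the constant in the memory length. Observability and low rank do not close the gap between centralized and decentralized control, which can be linear in the horizon at unit delay. They do suffice for learning the decentralized optimum from polynomially many episodes. A natural next question is which further conditions allow member-side value iteration to replace the search in Algorithm 2.

## VII. Appendix

### A. Proof of Theorem 2

We use two classical inequalities.

- *Ville:* a nonnegative supermartingale started at $1$ ever exceeds $t$ with probability at most $1/t$.
- *Azuma–Hoeffding:* for $T$ adapted variables in $[0,2]$, the sum of their conditional means exceeds their sum by more than $\sqrt{2T\ln(1/\eta)}$ with probability at most $\eta$.

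A subscript $*$ refers to the true model, and expectations are taken in that model. Define

$$
e_\theta(\tau)=\|q_\theta(\cdot\mid\tau)-q_*(\cdot\mid\tau)\|_1,\qquad
f_\theta(\tau)=\|(Q_\theta-Q_*)p_*(\tau)\|_1\le2 .
$$

*Step 1: The likelihood controls $e$.* This is the usual Hellinger argument; see, for example, [15]. By Cauchy–Schwarz, any two distributions satisfy

$$
\sum_y\sqrt{q(y)q'(y)}\le1-\tfrac18\|q-q'\|_1^2.
$$

Given the earlier records and $\tau$, the triple $y$ has law $q_*(\cdot\mid\tau)$. The product over successive records of

$$
\sqrt{q_\theta(y\mid\tau)/q_*(y\mid\tau)}\;\exp\big(e_\theta(\tau)^2/8\big)
$$

is therefore a nonnegative supermartingale. Apply Ville's inequality and a union bound over $\mathcal F$. With probability at least $1-\delta/2$, for all $\theta$ and $k$,

$$
\tfrac12\big(\mathcal L_k(\theta)-\mathcal L_k(\theta^*)\big)+\tfrac18\sum_{j<k}\sum_{h<m}e_\theta(\tau_{j,h})^2\le\beta .
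$$

We work on this event. Dropping the double sum shows that $\theta^*\in\mathcal F_k$. Taking $\theta=\theta_k$ and using $\mathcal L_k(\theta_k)\ge\mathcal L_k(\theta^*)-2\beta$ gives

$$
\sum_{j<k}\sum_{h<m}e_{\theta_k}(\tau_{j,h})^2\le16\beta. \tag{7}
$$

*Step 2: $e$ controls $f$.* The first marginal of $Q_\theta p$ is $Op$. By (2), it follows that $\gamma\|p_\theta(\tau)-p_*(\tau)\|_1\le e_\theta(\tau)$. Since a stochastic matrix does not increase the $\ell_1$ norm,

$$
f_\theta(\tau)\le\|Q_\theta(p_*(\tau)-p_\theta(\tau))\|_1+e_\theta(\tau)\le\frac2\gamma\,e_\theta(\tau). \tag{8}
$$

*Step 3: $f$ controls the value.* We claim that

$$
|U_\theta^\pi-U_*^\pi|\le\frac{H|\mathcal A|}{2\gamma}\sum_{h<m}\mathbb E^\pi f_\theta(\tau_h). \tag{9}
$$

Let $U_h$ be the $m$-stage value of $\pi$ when the first $h-1$ transitions follow the true model and the rest follow $\theta$. Then $U_1=U_\theta^\pi$ and $U_m=U_*^\pi$.

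In the systems defining $U_h$ and $U_{h+1}$, the pair $(\tau_h,s_h)$ has its true law. Given $\tau_h$, their laws of $(o_h,a_h,s_{h+1})$ differ in $\ell_1$ by at most

$$
\sum_{o,a}\big\|(P_\theta^a-P_*^a)G_o\,p_*(\tau_h)\big\|_1\le\frac{|\mathcal A|}{\gamma}f_\theta(\tau_h).
$$

To see the inequality, note that each vector on the left has zero sum. It is therefore a multiple of a difference of distributions, and (2) and (6) apply.

Given $(\tau_h,o_h,a_h,s_{h+1})$, the expected total reward is the same in both systems and lies in $[0,H]$. Hence $|U_h-U_{h+1}|\le\frac{H|\mathcal A|}{2\gamma}\mathbb E^\pi f_\theta(\tau_h)$. Summing over $h$ proves (9).

*Step 4: Summation over iterations.* Fix $h$ and put $x_k=p_*(\tau_{k,h})$. For $h=1$, these vectors all equal $d_0$. For $h>1$, they lie in the span of the $d$ coordinate functions of $\omega^*$.

Let $\sigma_k$ be the sign vector of $(Q_{\theta_k}-Q_*)x_k$, and set $w_k(x)=\sigma_k^\top(Q_{\theta_k}-Q_*)x$. Then $|w_k(x_j)|\le f_{\theta_k}(\tau_{j,h})$, with equality when $j=k$. By (7) and (8), Lemma 1 applies with $B=64\beta/\gamma^2$. Since $\beta\ge\ln2$, we have $B+8\le81\beta/\gamma^2$. Cauchy–Schwarz now yields

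$$
\sum_{k=1}^Kf_{\theta_k}(\tau_{k,h})\le9R,\qquad R=\gamma^{-1}\sqrt{Kd\beta\ln(K+1)} .
$$

Given the earlier records, $f_{\theta_k}(\tau_{k,h})$ has mean $\mathbb E^{\pi_k}f_{\theta_k}(\tau_h)$. By Azuma–Hoeffding, outside a further event of probability at most $\delta/2$,

$$
\sum_{k=1}^K\sum_{h<m}\mathbb E^{\pi_k}f_{\theta_k}(\tau_h)\le9HR+\sqrt{2KH\beta}\le11HR. \tag{10}
$$

Because $\theta^*\in\mathcal F_k$, we have $\max_{\pi\in\Pi}U_*^\pi\le U_{\theta_k}^{\pi_k}$. Thus (9) and (10) give

$$
\max_{\pi\in\Pi}U_*^\pi-U_*^{\bar\pi}
\le\frac1K\sum_{k=1}^K\big(U_{\theta_k}^{\pi_k}-U_*^{\pi_k}\big)
\le\frac{11H^2|\mathcal A|R}{2\gamma K}.
$$

Finally, $U_*^\pi\le V^\pi\le U_*^\pi+H-m$ for every policy, and the theorem follows. ∎
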